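# Resolving Markov Blankets with Small Conditioning Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Markov blanket algorithms first build the moral graph of a causal network and then resolve it, deleting spouse links and orienting V-structures. We determine how many conditional-independence tests the second step needs when conditioning sets have at most $L$ variables. We assume a faithful, causally sufficient network on $d$ variables, a known bound $k$ on the number of parents, and error-free tests. For constants $L\ge k\ge2$, the optimal worst-case number is $\Theta(d^{(k+1)/2})$ for deterministic algorithms, $\Theta(d^{(k+2)/2})$ if the tests are listed in advance, and $\Theta(d^{k/2})$ if a causal order is also known. With the order but without the blankets, it is $\Theta(d^k)$. For $2\le k\le\sqrt d$ and any $L\ge k$, at least $\lfloor(k\sqrt d/(108L))^k\rfloor$ tests are needed, even with randomization and a known order, and $2d^4(3+9k\sqrt d/L)^k$ suffice. Once $L\ge(k+2)\sqrt d$, only $k^22^kd$ tests are needed. The conditioning sets of the best existing method can thus be reduced from about $d$ variables to $O(k\sqrt d)$, and no smaller power of $d$ works for all $k$.

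**Keywords:** causal structure learning, Markov blanket, moral graph, conditional-independence test, lower bound

## 1. Introduction

Pellet and Elisseeff (2008), building on Margaritis and Thrun (1999), divide causal structure learning into two tasks. Feature selection supplies the Markov blanket of every variable, and hence the moral graph. Conditional-independence tests then *resolve* the blankets, turning this graph into a Markov equivalence class. Their collider set search does so with $O(d^22^\alpha)$ tests, where $\alpha+1$ is the size of the largest blanket.

The *order* of a test, that is, the size of its conditioning set, matters as well, because tests of high order have little power. Pellet and Elisseeff (2008, Section 3.2) remark that the number and the order of the tests must be traded against each other, and they measure both in their experiments. In this paper, we ask how favorable this tradeoff can be made by any algorithm that is given the blankets for free.

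Later work has mostly reduced the number of tests. Given the blankets of a network with at most $k$ parents per node, MARVEL (Mokhtarian et al., 2021) needs only $O(k^22^kd)$ tests. Mokhtarian et al. (2022) improve on this under further structural assumptions. These methods remove one variable at a time and update the blankets by conditioning on what remains of them. For two roots with $d-2$ common children, such an update has order $d-3$. The PC algorithm (Spirtes et al., 2001) can be stopped at order $k$, but it then performs $\Theta(d^{k+1})$ tests on a star, even when started from the moral graph.

The lower bounds of Mokhtarian et al. (2021), Zhang et al. (2024) and Franquesa Monés et al. (2026) allow tests of any order, and are at most quadratic in $d$ for fixed $k$. Kocaoglu (2023) describes what low-order tests can identify. The closest lower bound to ours is due to Korhonen et al. (2024), who show that limiting the order can force $d^{\Omega(\kappa)}$ tests for *undirected* networks of maximum pairwise connectivity $\kappa$. In an undirected network, however, the blankets already are the answer.

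Our first contribution is to find the exact exponents for tests of bounded order, listed in Table 1. The second is to show that order about $k\sqrt d$ is where resolution becomes cheap. At that order, the number of tests of MARVEL is attainable. Below it, the cost grows like the $k$th power of $k\sqrt d/L$, up to a factor $2^{O(k)}d^{O(1)}$.

| Information given | Algorithms | Optimal number of tests |
|---|---|---|
| Blankets | nonadaptive, possibly randomized | $\Theta(d^{(k+2)/2})$ |
| Blankets | adaptive, deterministic | $\Theta(d^{(k+1)/2})$ |
| Blankets and causal order | adaptive, possibly randomized | $\Theta(d^{k/2})$ |
| Causal order only | adaptive, possibly randomized | $\Theta(d^{k})$ |

Table 1: Worst-case number of error-free tests of order at most $L$, for constants $L\ge k\ge2$. Every upper bound is attained deterministically with order $k$.

Section 2 defines the problem. Section 3 presents the algorithms, and Section 4 the networks that limit them. We discuss the results in Section 5 and conclude in Section 6. Proofs are collected in Appendix A.

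### 1.1 Notation

Nodes are written $X,Y,Z$, and sets of nodes in boldface. The unknown directed acyclic graph (DAG) is $\mathcal G$, its node set is $\mathbf V$, and $d=|\mathbf V|$. The parents of $X$ are $\mathbf{Pa}(X)$. The set $\mathbf{An}(\mathbf Z)$ consists of $\mathbf Z$ and its ancestors, and $\mathbf W$ is *ancestral* if $\mathbf{An}(\mathbf W)=\mathbf W$. A *sink of* $\mathbf W$ is a member with no child in $\mathbf W$. Cliques may be empty and need not be maximal.

## 2. Background

We recall the facts about d-separation that we use, and then state the task.

### 2.1 Moral Graphs and d-Separation

The moral graph $\mathcal M(\mathbf W)$ links two nodes of $\mathbf W$ if they are adjacent in $\mathcal G$ or have a common child in $\mathbf W$. The neighbors of $X$ in it form the Markov blanket $\mathbf{Mb}_{\mathbf W}(X)$. The following results are standard.

- **Moralization** (Lauritzen et al., 1990). A set $\mathbf S$ d-separates $X$ and $Y$ if and only if it separates them in $\mathcal M(\mathbf{An}(\{X,Y\}\cup\mathbf S))$. In particular, $\mathbf{Pa}(X)$ d-separates $X$ from each of its other nondescendants.
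- **Walks** (Shachter, 1998). $X$ and $Y$ are d-connected given $\mathbf S$ if and only if they are joined by an *open walk*. This is a walk, possibly repeating nodes and arcs, on which every collider is in $\mathbf S$ and every noncollider is outside $\mathbf S$.
- **Equivalence** (Verma and Pearl, 1990). Two DAGs have the same d-separations if and only if they have the same adjacencies and V-structures. They then also have the same moral graph.

### 2.2 The Resolution Problem

We assume Causal Sufficiency and a distribution that is Markov and faithful to $\mathcal G$. An error-free test $(X,Y\mid\mathbf S)$ then reports independence exactly when $\mathbf S$ d-separates $X$ and $Y$.

**Definition 1 (Resolution)** *An algorithm receives integers $L\ge k\ge2$ and the moral graph $\mathcal M(\mathbf V)$ of a DAG $\mathcal G$ with at most $k$ parents per node. It may perform tests of order at most $L$. It* resolves *the blankets if it returns the equivalence class of $\mathcal G$.*

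An algorithm is *nonadaptive* if it lists all its tests before seeing any outcome. A *randomized* algorithm must be correct with probability at least $2/3$ on every input. We count the largest number of tests over all runs, and store outcomes so that no test is repeated. A *causal order* is a topological order of $\mathcal G$.

## 3. Algorithms for Resolving the Blankets

Feature selection may return too many variables. In this section, we therefore only assume that we are given a graph $\mathcal F$ that contains $\mathcal M(\mathbf V)$ and has at most $m$ links, where $m\ge d$. For exact blankets, we can take

$$m=dk(k+1)/2,\tag{1}$$

because each node and its parents account for at most $k(k+1)/2$ links.

### 3.1 From Triangles to Cliques

The collider set search exploits the fact that every spouse link lies in a triangle. More is true: a node and all its parents form a clique. We call $(X,\mathbf P)$ a *candidate* if $X\notin\mathbf P$, $|\mathbf P|\le k$, and $\mathbf P\cup\{X\}$ is a clique of $\mathcal F$.

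A sparse graph has few cliques, even when some degrees are large. The next lemma is the usual degree-ordering argument (see Chiba and Nishizeki, 1985). Let $s=1+\sqrt{2m}$.

**Lemma 2** *The graph $\mathcal F$ has the following properties.*

*(i) Each node can be given a* bag *of at most $s$ nodes, so that every nonempty clique lies in the bag of one of its members.*

*(ii) For $j\ge1$, any $r\ge1$ nodes contain at most $2rs^{j-1}$ cliques of size at most $j$.*

*(iii) For $j\ge2$, there are at most $1+d+ms^{j-2}$ cliques of size at most $j$.*

### 3.2 Removing Sinks

Following Mokhtarian et al. (2021), we take the network apart from below. This needs two checks. The first is total conditioning, restricted to a superset of the blanket as in the shrinking phase of Margaritis and Thrun (1999).

**Lemma 3 (Blanket check)** *Let $\mathbf W$ be ancestral, $X\in\mathbf W$, and $\mathbf S\subseteq\mathbf W\setminus\{X\}$. Then $\mathbf{Mb}_{\mathbf W}(X)\subseteq\mathbf S$ if and only if $(X,Y\mid\mathbf S)$ reports independence for every $\mathcal F$-neighbor $Y$ of $X$ in $\mathbf W\setminus\mathbf S$. In that case, $\mathbf{Mb}_{\mathbf W}(X)$ consists of the $Y\in\mathbf S$ for which $(X,Y\mid\mathbf S\setminus\{Y\})$ reports dependence.*

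The second is a form of the removability test of Mokhtarian et al. (2022). Suppose that $\mathbf B=\mathbf{Mb}_{\mathbf W}(X)$ has at most $k$ nodes. We say that $X$ *passes* if dependence is reported by every test inside $\mathbf B\cup\{X\}$ that involves $X$, either as a tested variable or in the conditioning set. A set of $k+1$ nodes admits at most $k^22^{k-1}$ tests in all.

**Lemma 4 (Sink check)** *Let $\mathbf W$ be ancestral. Every sink of $\mathbf W$ passes. Conversely, if $X$ passes, then reversing all arcs from $X$ into $\mathbf W$ gives an equivalent DAG with at most $k$ parents per node, in which $X$ is a sink of $\mathbf W$ with parents $\mathbf B$.*

To *remove* a node that passes, we record $\mathbf B$ as its parents and delete it from $\mathbf W$. In the analysis, we replace $\mathcal G$ by the DAG of Lemma 4, so that $\mathbf W$ stays ancestral. Later reversals do not affect recorded parents. Starting from $\mathbf W=\mathbf V$, we therefore obtain a member of the correct equivalence class after $d$ removals.

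### 3.3 Tests of Order $k$

Testing every candidate of $X$ against every neighbor of $X$ is wasteful. A single dependent neighbor, which we call a *witness*, shows that $X$ is not yet a sink with these parents. The candidate can be left alone until its witness disappears, much like a clause with a watched literal in a satisfiability solver (Moskewicz et al., 2001). Spreading the witnesses evenly ensures that few candidates are affected by any one deletion.

Algorithm 1 keeps a working graph on $\mathbf W$, in which the neighbors of $X$ are $\mathbf{Bd}(X)$. A candidate $(X,\mathbf P)$ is *live* if $X\in\mathbf W$ and $\mathbf P\subseteq\mathbf{Bd}(X)$.

**Algorithm 1** Resolve the Blankets with Balanced Witnesses

```
1: W ← V; working graph ← F
2: while W is not empty do
3:    while a live (X,P) with P ≠ Bd(X) has no witness in Bd(X) do
4:       Y ← node of Bd(X) \ P that is the witness of the fewest
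              live candidates of X
5:       if (X,Y | P) reports independence then delete link X–Y
6:       else make Y the witness of (X,P)
7:    for each X in W with |Bd(X)| ≤ k do
8:       run the blanket check with S = Bd(X)
9:       if it yields Mb_W(X) and X passes then remove X; break
10: return the class of the recorded DAG
```

A nonadaptive algorithm can instead test every link against every clique of size at most $k$. When a causal order is known, the last parent of each node is cheap to find, and only the candidates containing it need a witness.

**Theorem 5** *For fixed $k\ge2$, the equivalence class can be found from $\mathcal F$ deterministically, with tests of order at most $k$, using*

*(i) $O(m^{(k+2)/2})$ nonadaptive tests;*

*(ii) $O(m^{(k+1)/2})$ tests, by Algorithm 1;*

*(iii) $O(m^{k/2})$ tests if a causal order is given.*

### 3.4 Tests of Higher Order

With larger conditioning sets, one test can cover many candidates. Once $L\ge k+\sqrt{2m}$, candidates are not needed at all. We update the blankets as MARVEL does, but postpone every link whose two endpoints have high degree. So few nodes have high degree that the postponed links cannot hide a sink.

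**Algorithm 2** Resolve the Blankets with Postponed Updates

```
1: W ← V; working graph ← F, with all links unmarked
2: while W is not empty do
3:    while an unmarked link X–Y has |Bd(X)| ≤ L do
4:       if (X,Y | Bd(X) \ {Y}) reports independence then delete it
5:       else mark it
6:    find X in W with |Bd(X)| ≤ k that passes
7:    unmark all links inside Bd(X); remove X
8: return the class of the recorded DAG
```

**Theorem 6** *Let $2\le k\le\sqrt d$ and $L\ge k$. Exact blankets can be resolved deterministically with at most $2d^4(3+9k\sqrt d/L)^k$ tests of order at most $L$. If $L\ge(k+2)\sqrt d$, Algorithm 2 resolves them with at most $k^22^kd$ such tests.*

## 4. Networks That Are Hard to Resolve

Any two nodes can be linked in the moral graph by giving them a common child. With this well-known device, $d$ nodes can conceal all the structure among about $\sqrt d$ of them.

### 4.1 Veiled Networks

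**Definition 7 (Veiled network)** *A* veiled network *consists of a DAG on a* core *of $h=\lfloor\sqrt d\rfloor$ nodes, one childless* veil node *for each pair of core nodes, with that pair as its parents, and isolated nodes that bring the total to $d$.*

All veiled networks have the same moral graph. For nonadaptive algorithms, we hide a clique with one missing arc at a random place in the core. Cliques with a missing arc also underlie the bounds of Mokhtarian et al. (2021) and Zhang et al. (2024), and random relabeling is used by Korhonen et al. (2024).

**Theorem 8** *Let $k\ge2$ and $h=\lfloor\sqrt d\rfloor\ge k+4$. Any nonadaptive algorithm that resolves the blankets, even a randomized one with tests of unlimited order, needs at least $\frac13(h/(k+4))^{k+2}$ tests. No algorithm can succeed with tests of order less than $k$ alone.*

An adaptive algorithm can concentrate on one node until its parents are exposed. We answer it with an adversary that gives up such a node by placing it below all undecided ones. The adversary then distributes the commitments it has made about that node among the new parents. Each concession costs $\Omega(h^k)$ tests on average, and the adversary can afford $\Omega(h)$ of them.

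**Theorem 9** *For fixed $L\ge k\ge2$, any deterministic algorithm that resolves the blankets needs $\Omega(d^{(k+1)/2})$ tests of order at most $L$.*

### 4.2 Hub Networks

The next construction remains hard when a causal order is known, so that only the spouse links are in question.

**Definition 10 (Hub network)** *Let $2\le k\le\sqrt d$, $b=\lfloor k/2\rfloor$, $g=\lfloor\sqrt d/2\rfloor\ge2$, and $h=gb$. A* hub network *has the following nodes, in causal order:*

1. *a set $\mathbf H$ of $h$ parentless* hubs*, divided into $g$ blocks of size $b$;*
2. connectors *$C_1,\dots,C_t$, one for each pair of hub blocks, with the union of the two blocks as parents;*
3. *a chain $R_1\to\dots\to R_t$ with additional arcs $C_i\to R_i$, whose last node is called $R$;*
4. *$h$* targets*, divided into $g$ blocks of size $b$, where target $T$ has parents $\{R\}\cup\mathbf Q_T$ for some set $\mathbf Q_T$ of $k-1$ hubs;*
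5. *one childless node for each union of a hub block with either a target block or $\{R\}$, with that union as parents;*
6. *isolated nodes that bring the total to $d$.*

Items 1 to 5 use $2gb+2g^2\le d$ nodes, each with at most $k$ parents. Only the sets $\mathbf Q_T$ are unknown. The moral graph does not depend on them, since $\mathbf H\cup\{R,T\}$ is always a clique.

The chain is what makes the sets $\mathbf Q_T$ hard to find. A test that involves a target has all connectors among its ancestors, so all hubs are married. Unless the conditioning set contains the whole of $\mathbf Q_T$, one hub then serves as well as another.

This argument applies to a stronger kind of query. A *window query* names at most $L+2$ variables and returns the outcomes of all tests among them. It can simulate a test of order $L$, and also a perfect selection of the strongly relevant features within the window.

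**Theorem 11** *Let $2\le k\le\sqrt d$ and $L\ge k$. Any algorithm that resolves the blankets, even a randomized one that knows a causal order and uses window queries, needs at least*

$$\left\lfloor\left(\frac{k\sqrt d}{108L}\right)^{k}\right\rfloor$$

*queries.*

When the blankets are not given, nothing has to be concealed, and there is room for linearly many hubs.

**Corollary 12** *For fixed $L\ge k\ge2$, if a causal order is given but the blankets are not, the optimal number of tests of order at most $L$ is $\Theta(d^k)$, with or without randomization.*

## 5. Discussion

Table 1 follows from (1), Theorems 5, 8, 9 and 11, and Corollary 12. Its last two rows measure what feature selection contributes. With tests of unlimited order, the blankets can save at most the $\binom d2$ tests of total conditioning. With bounded order and a known causal order, they reduce the cost to its square root.

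Theorems 6 and 11 describe the rest of the tradeoff. For fixed $k$ and $L=\lfloor d^\lambda\rfloor$ with $0<\lambda<1/2$, the optimal number of tests lies between $\Omega(d^{(1/2-\lambda)k})$ and $O(d^{(1/2-\lambda)k+4})$. At such an order, no bound of the form $f(k)d^{O(1)}$ is possible. Large conditioning sets are therefore unavoidable for any method that is as economical as MARVEL. Because Theorem 11 grants a causal order, this difficulty already lies in deleting the spouse links.

The lower bounds are worst-case statements, and the hard networks have some large blankets. They concern algorithms that see the data only through test outcomes, and do not cover methods that use the numerical values of a correlation matrix. One exponent is also left open. For randomized adaptive algorithms with constant $L$ and no causal order, we have only placed it between $k/2$ and $(k+1)/2$.

## 6. Conclusion

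Even perfect feature selection leaves a substantial problem when conditioning sets must be small. With at most $k$ parents per node and tests of constant order, deterministic resolution takes $\Theta(d^{(k+1)/2})$ tests in the worst case. A linear number of tests becomes possible at order $O(k\sqrt d)$, and the exponent $1/2$ cannot be lowered for all $k$. It remains to determine the randomized exponent, and to study how the two algorithms behave when tests can err.

## Appendix A.

**Proof of Lemma 2** Sort the nodes by increasing degree, and let the bag of $X$ consist of $X$ and its later neighbors. If there are $r$ later neighbors, each has degree at least $r$, so $r^2\le2m$. A nonempty clique lies in the bag of its first node, which proves (i).

A nonempty clique of size at most $j$ is specified by its first node and $j-1$ members of that node's bag, with repetitions allowed. Adding the empty clique gives (ii). A clique with at least two nodes is likewise specified by a link at its first node and $j-2$ members of the bag, which gives (iii). ■

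**Proof of Lemma 3** If $\mathbf S$ contains $\mathbf{Mb}_{\mathbf W}(X)$, it separates $X$ from every other node of $\mathbf W\setminus\mathbf S$ in $\mathcal M(\mathbf W)$. It does so in every subgraph as well, and moralization gives independence.

Conversely, suppose that all the stated tests report independence. Every member of the blanket is an $\mathcal F$-neighbor of $X$. Adjacent nodes cannot be separated, so $\mathbf S$ contains the parents of $X$ and its children in $\mathbf W$. Any other parent of such a child would be d-connected to $X$ through it, and so is in $\mathbf S$ too.

For the last claim, if $Y\in\mathbf S$ is outside the blanket, then $\mathbf S\setminus\{Y\}$ still contains the blanket and separates $X$ from $Y$. Otherwise, $Y$ is adjacent to $X$ or shares with it a child in $\mathbf S\setminus\{Y\}$. ■

**Proof of Lemma 4** If $X$ is a sink, then $\mathbf B=\mathbf{Pa}(X)$. No set separates $X$ from a parent, and no set containing $X$ separates two parents. Hence $X$ passes.

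Now suppose that $X$ passes. We establish two facts.

*(a) Every $Y\in\mathbf B$ is adjacent to $X$.* Otherwise, $X$ and $Y$ are not linked in $\mathcal M(\mathbf{An}(\{X,Y\}))$, since a common child is an ancestor of neither. The neighbors of $X$ in that graph form a subset of $\mathbf B\setminus\{Y\}$. By moralization, this subset d-separates $X$ and $Y$, a contradiction.

*(b) Every child $C\in\mathbf W$ of $X$ is adjacent to every other $Y\in\mathbf B$.* Suppose not. If $Y$ is a descendant of $C$, it is a child of $X$ by (a) and acyclicity, and we exchange the two names. We may thus assume that $Y$ is not a descendant of $C$. Then $\mathbf{Pa}(C)$ separates $C$ and $Y$. As $X\in\mathbf{Pa}(C)\subseteq\mathbf B\cup\{X\}$, this is again a contradiction.

After the reversal, $\mathbf W$ is still ancestral and $X$ is a sink of it, so there is no cycle. By (a), the parents of $X$ are now $\mathbf B$, and no other node gains a parent. No V-structure is lost, by (a), and none is created, by (b). The two DAGs are therefore equivalent. ■

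**Proof of Theorem 5** *(i)* Test every link $X-Y$ of $\mathcal F$ against every clique of size at most $k$ that avoids $X$ and $Y$. By Lemma 2(iii), there are $O(m^{(k+2)/2})$ such tests. Two nonadjacent nodes are separated by the parents of one of them. We thus find all adjacencies, and a separating set for every other link of $\mathcal F$. An unshielded triple $X-Z-Y$ is a V-structure exactly when $X$ and $Y$ are linked in $\mathcal F$ and $Z$ is outside their separating set.

*(ii)* No test deletes a link between adjacent nodes. For a sink $X$ of $\mathbf W$, the candidate $(X,\mathbf{Pa}(X))$ is therefore live. It cannot have a witness in $\mathbf W$, so $\mathbf{Bd}(X)=\mathbf{Pa}(X)$ when line 7 is reached. By Lemmas 3 and 4, each round removes a node and the result is correct.

At most $m$ tests at line 5 report independence. To count the others, let the *load* of $(X,Y)$ be the number of live candidates of $X$ with witness $Y$. At line 4, put $r=|\mathbf{Bd}(X)|$. By Lemma 2(ii), $X$ has at most $2rs^{k-1}$ live candidates. There are at least $\max(1,r-k)\ge r/(k+1)$ choices for $Y$. Hence no load ever exceeds

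$$\ell=2(k+1)s^{k-1}+1.$$

A candidate needs a further witness only if the link to its previous one disappears while the candidate is live. Each link disappears once, through a test or a removal, and affects at most $2\ell$ live candidates. There are at most $d+4ms^{k-1}$ candidates, again by Lemma 2(ii). The number of dependent outcomes at line 5 is thus at most $d+4ms^{k-1}+2m\ell=O(m^{(k+1)/2})$.

Finally, $\mathbf{Bd}(X)$ only shrinks, so it takes at most $k+1$ values of size at most $k$. Lines 8 and 9 use at most $(k+1)\deg_{\mathcal F}(X)+k^22^{k-1}$ distinct tests for $X$, and $O(m)$ in total.

*(iii)* Process the nodes in causal order. When $X$ is reached, let $\mathbf N$ be the set of its earlier $\mathcal F$-neighbors, whose parents are already known. For $Y\in\mathbf N$, the test $(X,Y\mid\mathbf{Pa}(Y))$ reports dependence exactly when $Y$ is an ancestor of $X$. If no ancestor is found, $X$ has no parents. Otherwise, the last ancestor $Z\in\mathbf N$ is a parent, because a longer directed path from $Z$ to $X$ would contain a later parent.

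Set $\mathbf B=\mathbf N$, and go through the candidates $(X,\mathbf P)$ with $Z\in\mathbf P\subseteq\mathbf N$. For each, test $(X,Y\mid\mathbf P)$ for successive $Y\in\mathbf B\setminus\mathbf P$. Delete $Y$ from $\mathbf B$ upon independence, and move to the next candidate upon the first dependence. Parents are never deleted, and the candidate $\mathbf{Pa}(X)$ deletes all other nodes. We end with $\mathbf B=\mathbf{Pa}(X)$.

By Lemma 2(ii), applied to the cliques $\mathbf P\setminus\{Z\}$, this takes at most $2|\mathbf N|+2|\mathbf N|s^{k-2}$ tests. The sizes $|\mathbf N|$ sum to at most $m$, which gives $O(m^{k/2})$. ■

**Proof of Theorem 6** By (1), $\sqrt{2m}\le(k+\frac12)\sqrt d$, and so $s\le\frac32k\sqrt d$.

Cut each bag into as few blocks of size at most $\lfloor L/k\rfloor$ as possible. Since $\lfloor L/k\rfloor\ge L/(2k)$, there are at most $k+2ks/L$ blocks. Form all unions of $k$ blocks of one bag, or take the whole bag if it has fewer blocks. The resulting sets have size at most $L$, and every clique of size at most $k$ lies in one of them. By $\binom nk\le(en/k)^k$, their number is at most

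$$d\,\bigl(e(1+2s/L)\bigr)^k\le d\,(3+9k\sqrt d/L)^k.$$

In each round, run the blanket check for every $X\in\mathbf W$ with $(\mathbf S\cap\mathbf W)\setminus\{X\}$, for every such set $\mathbf S$. Each check takes at most $d$ tests. This finds the blanket of every sink. Apply the sink check to the nodes found to have a blanket of size at most $k$, and remove one that passes. Over $d$ rounds, we use at most $d^4(3+9k\sqrt d/L)^k+d^2k^22^{k-1}$ tests, which proves the first claim.

For the second claim, we have $L\ge k+\sqrt{2m}$. Algorithm 2 keeps two invariants: the working graph contains $\mathcal M(\mathbf W)$, and every marked link belongs to $\mathcal M(\mathbf W)$. Lines 4 and 5 preserve them by Lemma 3. Line 7 preserves them because the reversal of Lemma 4 leaves $\mathcal M(\mathbf W)$ unchanged, and deleting a sink can only destroy links at that sink or between its parents.

At line 6, every node of degree at most $L$ has only marked links, so its neighbors are exactly its blanket. Let $X$ be a sink of $\mathbf W$. A neighbor of $X$ that is not a parent is joined to it by an unmarked link, and thus has degree greater than $L$. There are at most $2m/L\le\sqrt{2m}$ such nodes. Hence $|\mathbf{Bd}(X)|\le k+\sqrt{2m}\le L$, and so $\mathbf{Bd}(X)=\mathbf{Pa}(X)$. Line 6 therefore always succeeds.

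Line 4 is executed at most $m+d\binom k2=k^2d$ times. All sink checks for one node stay within a single set of at most $k+1$ nodes. The total is at most $k^2d+k^22^{k-1}d\le k^22^kd$. ■

**Proof of Theorem 8** Choose $k+4$ *special* core nodes: $X_1,X_2,Y,W_1,W_2$, and a set $\mathbf K$ of $k-1$ nodes. Put a complete DAG on $\mathbf J=\{X_1,X_2\}\cup\mathbf K$, with $X_1$ and $X_2$ first. Give $W_i$ the parents $X_i$ and $Y$, and give every nonspecial core node the parents $W_1$ and $W_2$.

Let $\mathcal G_0$ be the veiled network in which $\mathbf{Pa}(Y)=\mathbf J$. For $i=1,2$, obtain $\mathcal G_i$ by deleting the arc $X_i\to Y$. Then $\mathcal G_1$ and $\mathcal G_2$ have at most $k$ parents per node and are not equivalent. The graph $\mathcal G_0$ serves only for comparison. As $\mathbf K$ is nonempty, all three have the same ancestor relation.

The *support* of a test consists of its core variables and the parents of its veil variables. Suppose that $(A,B\mid\mathbf S)$ distinguishes $\mathcal G_1$ from $\mathcal G_2$. It then distinguishes some $\mathcal G_i$ from $\mathcal G_0$. The moral graphs of these two DAGs on $\mathbf{An}(\{A,B\}\cup\mathbf S)$ can differ only in the link $X_i-Y$, so they do differ in it. This has two consequences.

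First, $W_i$ is not in this ancestral set. The support therefore contains only special nodes.

Second, after $\mathbf S$ is deleted from the moral graph for $\mathcal G_i$, the nodes $X_i$ and $Y$ lie in different components, one containing $A$ and the other $B$. So $\mathbf S$ contains their $k$ common neighbors $\mathbf J\setminus\{X_i\}$, which proves the claim about the order. Each of the two components also meets the support, because a veil node is linked only to its parents. The support thus has at least $k+2$ nodes.

Now assign the special roles to core nodes uniformly at random, and choose $\mathcal G_1$ or $\mathcal G_2$ by a fair coin. The moral graph is unaffected. A fixed test distinguishes the pair with probability at most $p=((k+4)/h)^{k+2}$. A list of $q$ tests leads to a correct output with probability at most $\frac12+\frac12qp$, so $q\ge1/(3p)$. ■

**Proof of Theorem 9** Let $h=\lfloor\sqrt d\rfloor$ and $\theta=\lfloor\varepsilon h^k\rfloor$, where $\varepsilon>0$ is small enough in terms of $k$ and $L$. Let $d$ be large, so that in particular $\theta\ge8$. We answer any $q\le\theta h/64$ tests so that two inequivalent veiled networks remain consistent with the answers.

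*Answers.* The adversary keeps a set $\mathbf U$ of *undecided* nodes, initially the core. All other nodes have their final parents. To *decide* a node is to delete it from $\mathbf U$ and give it $k$ parents in what remains of $\mathbf U$.

Each test is answered according to the provisional DAG that has a complete DAG on $\mathbf U$. The set $\mathbf U$ is ancestral, so all orientations of this complete DAG give equivalent networks. The final network is a subgraph of every provisional DAG, suitably oriented. Answers of independence will therefore remain true.

*Tokens.* Suppose that $(X,Y\mid\mathbf S)$ is answered with dependence, and take an open walk. If it avoids $\mathbf U$, it will survive in the final network. Otherwise, let $A$ and $A'$ be its first and last nodes in $\mathbf U$. As $\mathbf U$ is ancestral, these occurrences are endpoints or noncolliders, so $A,A'\notin\mathbf S$. Place one *token* with label $\mathbf S$ on $A$ and another on $A'$.

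The first token carries the part of the walk from $A$ to $X$, and the second the part from $A'$ to $Y$. Each carried walk is open and meets $\mathbf U$ only in the holder of the token. It is either trivial or starts with an arc pointing away from the holder.

When a holder $A$ is decided, each of its tokens will move to a parent outside the token's label. Adding the arc from that parent to $A$ preserves these properties.

*Decisions.* After each test, decide every node $A$ that holds at least $\theta$ tokens. We show by induction that this is possible, that all undecided nodes hold fewer than $\theta$ tokens afterwards, and that $|\mathbf U|\ge3h/4$ throughout. By the induction hypothesis, $A$ holds at most $\theta+1$ tokens.

Call a node of $\mathbf U$ *eligible* if it holds at most $\theta/8$ tokens and occurs in the labels of at most $\theta/8$ tokens of $A$. The first condition excludes at most $16q/\theta\le h/4$ nodes, and the second at most $16L$. At least $h/4$ nodes are therefore eligible, and they have $\Omega(h^k)$ subsets of size $k$. The labels at $A$ contain at most $(\theta+1)2^L$ of these subsets. For small $\varepsilon$, some set $\mathbf P$ of $k$ eligible nodes is contained in no label at $A$. Let $\mathbf{Pa}(A)=\mathbf P$.

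Fix distinct $P_1,P_2\in\mathbf P$. At most $\theta/4$ tokens of $A$ have a label that meets $\{P_1,P_2\}$. Move each of them to any member of $\mathbf P$ outside its label, and split the other tokens evenly between $P_1$ and $P_2$. Each parent receives at most $5\theta/8+1$ tokens, and then holds at most $3\theta/4+1\le7\theta/8$.

Consider the sum, over $\mathbf U$, of the number of tokens held in excess of $7\theta/8$. A test raises it by at most $2$, and a decision lowers it by at least $\theta/8$. There are thus at most $16q/\theta\le h/4$ decisions, which completes the induction.

*Completion.* After the last test, there are at most $\varepsilon h^{k+1}$ tokens. Choose a uniformly random set $\mathbf K\subseteq\mathbf U$ of size $k+1$, and call a token *bad* if its label contains at least $k$ nodes of $\mathbf K$. A label contains all of $\mathbf K$ with probability at most $(2L/h)^{k+1}$. A token is bad with probability at most $(k+1)(2L/h)^k$. By Markov's inequality, for small $\varepsilon$ we can fix $\mathbf K$ so that no label contains it and at most $h/(8(L+1))$ tokens are bad.

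Let $\mathbf D$ consist of the nodes of $\mathbf U\setminus\mathbf K$ that hold a bad token or occur in the label of one. Then $|\mathbf D|\le h/8$. Split $\mathbf U\setminus(\mathbf K\cup\mathbf D)$ into sets $\mathbf E_1$ and $\mathbf E_2$ of size at least $h/5$, and fix distinct $Z_1,Z_2\in\mathbf K$. Complete the network as follows.

- Put a complete DAG on $\mathbf K$.
- Give every node of $\mathbf E_i$ the parents $\mathbf K\setminus\{Z_i\}$.
- Give every $A\in\mathbf D$ a set of $k$ parents in $\mathbf E_1\cup\mathbf E_2$ that meets both parts and is contained in no label at $A$. There are $\Omega(h^k)$ choices, of which at most $\theta2^L$ are excluded.

We claim that for every token, with holder $A$ and label $\mathbf S$, some directed path from $\mathbf K$ to $A$ avoids $\mathbf S$. This is trivial if $A\in\mathbf K$, so let $A\notin\mathbf K$.

If the token is not bad, every node of $\mathbf E_1\cup\mathbf E_2$ has a parent in $\mathbf K\setminus\mathbf S$. Either $A$ is such a node, or it has one as a parent outside $\mathbf S$.

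If the token is bad, then $A\in\mathbf D$ and $\mathbf S$ avoids $\mathbf E_1\cup\mathbf E_2$. Take $Z\in\mathbf K\setminus\mathbf S$. It is a parent of all of $\mathbf E_1$ or of all of $\mathbf E_2$, and hence of a parent of $A$. This proves the claim.

For the two tokens of a test, the paths of the claim start at equal or adjacent nodes of $\mathbf K$. Joining them to each other and to the two carried walks creates no new collider, and gives an open walk between the tested variables. All answers are therefore true in the completed network, which has at most $k$ parents per node. They are also true after exchanging $Z_1$ and $Z_2$, which changes the adjacencies. A correct algorithm thus needs more than $\theta h/64=\Omega(d^{(k+1)/2})$ tests. ■

**Lemma 13** *Let $\mathbf Z$ be a window. Suppose that two hub networks are such that, for each target $T\in\mathbf{An}(\mathbf Z)$, either their sets $\mathbf Q_T$ are equal or neither is contained in $\mathbf Z$. Then they agree on all tests inside $\mathbf Z$.*

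**Proof** The ancestor relation is the same in all hub networks, because every hub is an ancestor of $R$. It suffices to change one set $\mathbf Q_T$ at a time.

Consider a test $(X,Y\mid\mathbf S)$ inside $\mathbf Z$, and let $\mathbf A=\mathbf{An}(\{X,Y\}\cup\mathbf S)$. If $T\notin\mathbf A$, the graph $\mathcal M(\mathbf A)$ does not change. Otherwise, $\mathbf A$ contains all connectors, so that

$$\mathbf H\setminus\mathbf S\text{ lies in one component of }\mathcal M(\mathbf A)-\mathbf S.\tag{2}$$

In both networks, some member of $\mathbf Q_T$ is outside $\mathbf S$, and it is linked to $T$ and $R$. All of $(\mathbf H\cup\{R,T\})\setminus\mathbf S$ therefore lies in one component. Turning $\mathbf H\cup\{R,T\}$ into a clique thus leaves the components of $\mathcal M(\mathbf A)-\mathbf S$ unchanged. It also makes the two moral graphs identical. By moralization, the test has the same outcome in both networks. ■

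**Proof of Theorem 11** We may assume that $k\sqrt d\ge108L$, since otherwise the bound is zero. Then $\sqrt d\ge108$, and the hub network has $h\ge k\sqrt d/9\ge12L$.

Draw the sets $\mathbf Q_T$ independently and uniformly. By averaging over the coins of the algorithm (Yao, 1977), it suffices to consider a deterministic algorithm that makes at most $q$ queries and succeeds with probability at least $2/3$.

Say that a window $\mathbf Z$ *concerns* the targets in $\mathbf{An}(\mathbf Z)$. For each of them, we tell the algorithm whether $\mathbf Q_T\subseteq\mathbf Z$, and reveal $\mathbf Q_T$ if so. By Lemma 13, these replies determine the answer to the query.

A window has at most $L+2\le2L$ nodes and concerns at most $2Lb\le kL$ targets. Any fixed set of at most $2L$ nodes contains $\mathbf Q_T$ with probability at most

$$p=(2L/h)^{k-1}\le1/6.$$

Some target $T$ is concerned by at most $kLq/h$ queries in expectation. With probability at least $2/3$, it is concerned by at most $r=3kLq/h$ queries.

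Fix the parents of all other targets. Consider the run in which every reply about $T$ is negative, followed for as long as some value of $\mathbf Q_T$ is consistent with it. This run does not depend on the actual $\mathbf Q_T$. A correct output identifies $\mathbf Q_T$. So if the algorithm succeeds with at most $r$ queries concerning $T$, then $\mathbf Q_T$ either lies in one of the first $\lfloor r\rfloor$ windows concerning $T$ in this run, or equals the set that this run outputs. Hence

$$\tfrac23\le\tfrac13+(r+1)p,$$

and $r\ge1/(3p)-1\ge1/(6p)$. It follows that

$$q\ge\frac1{9k}\left(\frac h{2L}\right)^k.\tag{3}$$

The theorem follows from $h\ge k\sqrt d/9$ and $9k\le6^k$. ■

**Proof of Corollary 12** The upper bound is Theorem 5(iii) with $\mathcal F$ complete.

For the lower bound, modify Definition 10 as follows. Take $h=\lfloor d/(2L+4)\rfloor$ hubs $H_1,\dots,H_h$ and as many targets. Use one connector, with parents $H_i$ and $H_j$, for each pair with $0<j-i\le L+1$. Keep the chain and omit item 5. This takes at most $d$ nodes before isolated nodes are added.

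If $|\mathbf S|\le L$, consecutive hubs outside $\mathbf S$ have indices at most $L+1$ apart, and so share a connector. Thus (2) still holds, and with it Lemma 13. A window concerns at most $L+2\le kL$ targets, and $h\ge12L$ for large $d$. The derivation of (3) applies unchanged and gives $q=\Omega(d^k)$. ■
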